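# From the median line to the center line: partial coverage with a variable radius

Claude

*Autonomous unpublished manuscript*

In the median line problem with partial coverage, a demand point pays for the part of its distance to the line that exceeds a radius $r$. As $r$ grows from zero, the median problem turns into the center problem. We ask how many different solutions occur on the way, where solutions count as different if they cover different points. For $m$ points in the plane with weights between $1$ and $\Delta$, the worst-case number is $\Theta(m^2\min\{\Delta,m\})$, for every norm and for the vertical distance. For hyperplanes in fixed dimension $d$ and arbitrary weights it is $\Theta(m^{d+1})$. For equal weights and points in general position it is at least of order $m^d$ and polynomially smaller than $m^{d+1}$. In the Euclidean plane with equal weights we solve the problem for all radii together in $O(m^2\alpha(m)\log m)$ time, where $\alpha$ is the inverse Ackermann function. We also show that the optimal line can then jump $\Omega(m^2)$ times between an almost horizontal and an almost vertical position.

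**Keywords** median line location, partial coverage, parametric optimization, solution path, plane sweeping

## 1 Introduction

The two classical ways of locating a line among given points minimize the sum of the distances and the largest distance, see [Sch99]. Brimberg, Schieweck and Schöbel [BSS13] connected them by a coverage radius $r$, within which service is free. Their model gives a median line for $r=0$ and a center line for a certain value $r_{\max}$. For one fixed radius they found $O(m^2)$ candidate lines and an $O(m^2\log m)$ sweep. Another compromise between the two objectives is the $k$-centrum line [LMP10].

A planner who has not yet decided on $r$ wants to know all the alternatives. We therefore ask how many sets of customers can be the covered set of an optimal line as $r$ varies. Counting all strips gives the bound $O(m^3)$, but one might expect a single parameter to select far fewer of them. To our knowledge this question has not been studied.

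For the vertical distance, the objective is the $\varepsilon$-insensitive loss of support vector regression. Wang, Yeung and Lochovsky [WYL08] trace its solution as $\varepsilon$ varies. Exponential lower bounds are known for regularization paths of related models when the dimension grows [GJM12, MY12]. We know of no tight bound for the $\varepsilon$-path in any fixed dimension $d\ge2$.

The closest work in method concerns planar sections of zonotopes. Rörig, Witte and Ziegler [RWZ09] showed that such a section of a $D$-dimensional zonotope with $m$ zones can have $\Theta(m^{D-1})$ vertices, extending Eppstein's three-dimensional "Ukrainian easter egg", which draws on [BEG+95]. We borrow their idea of alternately tilted families of hyperplanes on decreasing scales. Their theorem does not apply directly, because it chooses the zones freely. Here the coefficients of the intercept and of the radius both equal the weight of a point up to sign, and the weights are restricted.

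We obtain the following results.

- In the plane, with weights in $[1,\Delta]$, the worst-case number of optimal covered sets is $\Theta(m^2\min\{\Delta,m\})$ for every norm and for the vertical distance. So with weights up to $m$, the trivial cubic bound is attained.
- For hyperplanes in $\mathbb R^d$, $d$ fixed, it is $\Theta(m^{d+1})$ with arbitrary weights. For equal weights and general position it lies between $\Omega(m^d)$ and $O(m^{d+1-\varepsilon_d})$ for some $\varepsilon_d>0$. We do not determine the exact order in this case when $d\ge3$.
- In the plane, for the Euclidean norm, a fixed block norm or the vertical distance, all radii can be solved within a factor $O(\alpha(m)\log m)$ of the worst-case output size.
- The Euclidean optimal line can turn by almost a right angle $\Omega(m^2\min\{\Delta,m\})$ times. This is tight up to a factor $O(2^{\alpha(m)})$.

Section 2 fixes the model. Section 3 counts the optimal covered sets. Section 4 contains the algorithm and the results on jumps, and Section 5 lists what remains open.

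## 2 The partial coverage problem with a variable radius

We are given distinct points $p_1,\dots,p_m\in\mathbb R^d$, $d\ge2$, with weights $w_i\ge1$. We write $w(I)$ for the weight of a set $I$ and $W$ for the total weight. For a norm $k$ with dual norm $k^\circ$, the distance from $p$ to the hyperplane $L=\{x:n^Tx=c\}$ is
$$\operatorname{dist}(p,L)=\frac{|n^Tp-c|}{k^\circ(n)}.$$
The vertical distance is given by the same formula with $k^\circ(n)=|n_d|$, for non-vertical $L$. For $r>0$ the problem is
$$z(r)=\min_L\ \sum_{i=1}^m w_i\,[\operatorname{dist}(p_i,L)-r]^+ .$$
The function $z$ is continuous and vanishes exactly from some value $r_{\max}$ on. The point $p_i$ is *covered* if $\operatorname{dist}(p_i,L)\le r$. An *optimal covered set* is the set of points covered by some optimal hyperplane for some $r>0$. Constants in $O$ and $\Omega$ may depend on $d$.

The covered region is a *strip* $\{x:c^-\le n^Tx\le c^+\}$ with $c^\pm=c\pm rk^\circ(n)$. Put
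$$I^+=\{i:n^Tp_i>c^+\},\qquad I^-=\{i:n^Tp_i<c^-\},$$
and define $\overline I^+,\overline I^-$ by the corresponding weak inequalities. We call the strip *balanced* if
$$w(I^+)\le w(\overline I^-)\quad\text{and}\quad w(I^-)\le w(\overline I^+).\tag{1}$$
This notion does not involve the norm. The next lemma is the pseudo-halving property [BSS13, Theorem 2], whose proof works in every dimension.

**Lemma 1** (Balance). *The strip of an optimal hyperplane is balanced.*

*Proof.* Increasing $c$ changes the objective at the rate $(w(\overline I^-)-w(I^+))/k^\circ(n)$. Decreasing it changes the objective at the rate $(w(\overline I^+)-w(I^-))/k^\circ(n)$. Both rates are nonnegative at an optimum. □

## 3 The number of optimal covered sets

### 3.1 An upper bound in the plane

Let $d=2$ and put
$$M=\min\{mW,m^3\}\ \ge m^2 .$$
Turn $n$ once around the origin and keep the points sorted by decreasing $n^Tp_i$. Whenever points are tied, their block is reversed, and we carry this out by transpositions of neighbors. This gives the circular sequence of permutations [GP80]. Each pair is transposed twice. Each permutation is valid for a closed arc of normals, possibly a single normal.

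For a given permutation, let $T_i$ be the weight of the first $i$ points. Position $i$ has the *upper interval* $[T_{i-1},T_i]$ and the *lower interval* $[W-T_i,W-T_{i-1}]$. The intervals of each kind tile $[0,W]$ and have length at least $1$. Hence an interval of length $\omega$ meets at most $\min\{\omega+2,m\}$ of them.

We use two kinds of objects to describe balanced strips.

- A *frame* is given by positions $i<j$ such that the upper interval of $i$ meets the lower interval of $j$. It consists of the points $p,p'$ at these positions, the set $I^+$ of points before $p$, and the set $I^-$ of points after $p'$. A *life* of a frame is a maximal run of consecutive permutations in which it is present and neither $p$ nor $p'$ is transposed.
- Let $G$ be a line through at least two demand points, and let $n$ be one of its two normal directions. Let $w^+$ be the weight strictly on the positive side of $G$, and $w(G)$ the weight on $G$. Fix a permutation valid for $n$. An *anchor* is a triple $(n,G,j)$, where $j$ is the last position on $G$ or a later one, and the lower interval of $j$ meets $[w^+,w^++w(G)]$.

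**Lemma 2** (Frames and anchors). *There are $O(M)$ lives of frames and $O(M)$ anchors. Every balanced strip covering at least two points satisfies one of the following, after replacing $n$ by $-n$ if necessary.*

1. *Each boundary line contains at most one demand point, and $I^+,I^-$ are the sets of a frame in a permutation valid for $n$.*
2. *The upper boundary is the line $G$ of an anchor $(n,G,j)$. The lower boundary passes through the point at position $j$, or lies strictly below it and strictly above all later points.*

*Proof.* The first permutation has $O(m)$ frames. A transposition of $p_a$ and $p_b$ affects only frames that use one of their two positions. The two upper intervals of these positions form an interval of length $w_a+w_b$, and so do the two lower intervals. Thus $O(\min\{w_a+w_b,m\})$ lives end or begin. Moreover,
$$\sum_{a<b}\min\{w_a+w_b,m\}\le M.\tag{2}$$
A line $G$ has $O(\min\{w(G),m\})$ anchors. The number $\min\{w(G),m\}$ is at most the part of the sum (2) that belongs to pairs on $G$. This proves both counts.

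Suppose that each boundary line of a balanced strip contains at most one point. Let $p_a$ and $p_b$ be the first and last covered points. Then $\overline I^+\subseteq I^+\cup\{a\}$ and $\overline I^-\subseteq I^-\cup\{b\}$. By (1), the intervals $[w(I^+),w(I^+)+w_a]$ and $[w(I^-),w(I^-)+w_b]$ meet, so we have a frame.

Otherwise we may assume that the upper boundary $G$ contains two points. Now (1) says that $[w(I^-),w(\overline I^-)]$ meets $[w^+,w^++w(G)]$. If there are points on the lower boundary, their lower intervals tile $[w(I^-),w(\overline I^-)]$, so one of them gives an anchor. If there are none, the last covered point gives an anchor, because its lower interval starts at $w(I^-)$. □

**Theorem 3** (Upper bound in the plane). *For $d=2$ and any norm or the vertical distance, there are $O(\min\{mW,m^3\})$ optimal covered sets.*

*Proof.* By Lemmas 1 and 2, it suffices to count one set for each frame, two sets for each anchor, and the $m+1$ sets with at most one point. □

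### 3.2 Upper bounds in higher dimensions

The points are in *general position* if no hyperplane contains $d+1$ of them and no two parallel hyperplanes together contain $d+2$.

Consider simple arrangements of at most $N$ non-vertical hyperplanes in $\mathbb R^j$. Let $H_j(N)$ be the largest possible number of vertices that all have the same number of hyperplanes strictly below them. Then $H_1(N)=1$ and $H_2(N)=O(N^{4/3})$ [Dey98]. For every $j$ we have $H_j(N)=O(N^{j-\varepsilon})$ with some $\varepsilon=\varepsilon(j)>0$ [ABFK92, ŽV92].

**Theorem 4** (Upper bounds for hyperplanes). *For any norm or the vertical distance in $\mathbb R^d$, there are $O(m^{d+1})$ optimal covered sets. For equal weights and general position, their number is*
$$O\Big(\sum_{j=1}^{\lceil d/2\rceil}m^{d+1-j}H_j(2m)\Big).$$

*Proof.* In the space $\mathbb R^{d+2}$ of triples $(n,c^+,c^-)$, consider the $2m+1$ linear hyperplanes
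$$n^Tp_i=c^+,\qquad n^Tp_i=c^-,\qquad c^+=c^-.$$
They form $O(m^{d+1})$ faces, and the sets $I^\pm,\overline I^\pm$ are constant on each face. This proves the first claim.

Now assume unit weights, general position and $m>d$. The closure of a face containing a balanced strip is a pointed cone, so it has an extreme ray with $n\ne0$. This ray also satisfies (1), because in a limit the sets $I^\pm$ can only shrink and the sets $\overline I^\pm$ can only grow. The ray lies on at most $2d+1$ of the hyperplanes, and hence in the closure of $O(1)$ faces. It is therefore enough to count such rays.

A ray with $c^+=c^-$ corresponds to a hyperplane through $d$ points. There are $O(m^d)$ of these.

Any other ray is a strip with exactly $d+1$ boundary points, which impose independent conditions. By symmetry we may assume that the lower boundary contains $j$ of them, where $1\le j\le\lceil d/2\rceil$. By (1), $|I^+|$ and $|I^-|$ differ by at most $d$. Fix the set $A$ of the $d+1-j$ upper boundary points and a point $p\in A$. There are $O(m^{d+1-j})$ choices. The normals for which the points of $A$ are tied form a $j$-dimensional space. If $j=1$, only $O(1)$ strips remain.

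For $j\ge2$, two opposite generic affine charts $n=n(t)$, $t\in\mathbb R^{j-1}$, contain the finitely many normal directions in question. Fix one chart. In the space $\mathbb R^j$ of pairs $(t,c^-)$ take, for each $p_i\notin A$, the two hyperplanes
$$c^-=n(t)^Tp_i\qquad\text{and}\qquad c^-=\Lambda\,n(t)^T(p_i-p).$$
Each strip to be counted is a vertex of exactly $j$ hyperplanes of the first kind. The first hyperplane of $p_i$ passes strictly below this vertex if and only if $i\in I^-$. At the vertex, $n(t)^T(p_i-p)\ne0$. So for large $\Lambda$ the second hyperplane misses the vertex, and passes below it if and only if $i\notin I^+$.

The number of hyperplanes below the vertex is thus $m-|A|+|I^-|-|I^+|$, which takes at most $2d+1$ values. A small generic perturbation makes the arrangement simple and preserves these vertices and counts. Hence there are at most $(2d+1)H_j(2m)$ of them. □

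### 3.3 A lower bound

We begin with the vertical distance. Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and hyperplanes as $y=s^Tx+b$. The objective is the convex function
$$F_r(s,b)=\sum_i w_i\,[\,|y_i-s^Tx_i-b|-r\,]^+.$$

Fix a large number $R$. To an affine function $g(s)=g_0+\gamma^Ts$ we can assign the *upper point* $(-\gamma,R+g_0)$ or the *lower point* $(\gamma,-R-g_0)$. Given numbers $u$ and $v$, put
$$b=\frac{u-v}2,\qquad r=R+\frac{u+v}2.\tag{3}$$
If $R$ is large in terms of the other data, an upper point costs $[g(s)-u]^+$ per unit weight, and a lower point costs $[g(s)-v]^+$.

Let $1\le\Delta\le q$ be integers, $J=2dq$, $K=16q$ and $0<\varepsilon<1$. Put $\gamma_{j,0}=2^{-j}$ and $\gamma_{j,i}=(-1)^i$ for $i\ge1$. The instance consists of the following $O(q)$ points. The third row is absent when $d=2$.

| function | range | side | weight |
|---|---|---|---|
| $g_{1,i}=\gamma_{1,i}s_1-2i$ | $0\le i\le J$ | lower | $1$ |
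| $Z_i=i$ | $1\le i<q$ | lower | $\Delta$ |
| $g_{j,i}=\varepsilon^{j-1}(\gamma_{j,i}s_j+Ks_{j-1}-2i)$ | $2\le j<d$, $0\le i\le J$ | upper | $1$ |
| $A_i=\varepsilon^{d-1}(Ks_{d-1}-2i)$ | $1\le i\le J$ | upper | $\Delta$ |
| $B_i=\varepsilon^{d-1}(-Ks_{d-1}-2i)$ | $1\le i\le J$ | upper | $\Delta$ |
| $C_i=\varepsilon^{d-1}(-q-i/\Delta)$ | $1\le i\le q$ | upper | $1$ |

The idea is as follows. As the radius changes, the lower boundary passes the points $g_{1,i}$, and their alternating signs make $s_1$ swing back and forth. Each swing of $s_{j-1}$ causes about $q$ swings of $s_j$. During each swing of $s_{d-1}$, the upper boundary zigzags along the heavy points $A_i,B_i$ and repeatedly crosses the light points $C_i$. The crossings of $A_i$ and $B_i$ offset each other, so the strip can stay balanced.

To make this precise, choose independently

- odd numbers $i_2,\dots,i_{d-1}\in\{1,3,\dots,2q-1\}$,
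- numbers $a,\ell\in\{1,\dots,q\}$,
- a number $\kappa\in\{0,\dots,\Delta-1\}$.

There are $q^d\Delta$ choices. With $\varphi(\ell)=\ell+\Delta\lfloor\ell/\Delta\rfloor\le2\ell$, put
$$i_1=\sum_{j=2}^{d-1}i_j+\varphi(\ell)+\kappa\in\{1,\dots,J\},\qquad t=-q-\frac{\ell+1/2}{\Delta}.\tag{4}$$
Set $u=\varepsilon^{d-1}t$. Determine $s_{d-1}$ from $A_a(s)=u$, and then $s_{d-2},\dots,s_1$ from the equations $g_{j,i_j}(s)=u$. Explicitly,
$$Ks_{d-1}=t+2a,\qquad Ks_{j-1}=2i_j-\gamma_{j,i_j}s_j+\varepsilon^{d-j}t\quad(j=d-1,\dots,2).$$
Since $|t|\le3q$, induction gives $|s_j|\le1/2$ for all $j$. Finally set $v=g_{1,i_1}(s)<0$. We call the triple $(s,b,r)$ obtained from (3) a *target*. Note that $s$ and $b$ do not depend on $R$.

**Lemma 5** (Targets are optimal). *Let $\varepsilon$ be sufficiently small and then $R$ sufficiently large. For every target $(s,b,r)$, the pair $(s,b)$ is the unique minimizer of $F_r$. The points on the boundary of its strip are $g_{1,i_1},\dots,g_{d-1,i_{d-1}}$ and $A_a$. The uncovered points are all $Z_i$ together with*
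$$g_{j,i}\ (i<i_j),\qquad A_i\ (i<a),\qquad B_i\ (i\le q+\lfloor\ell/\Delta\rfloor-a),\qquad C_i\ (i\le\ell).$$

*Proof.* For $1\le j<d$ we have
$$g_{j,i}(s)-g_{j,i_j}(s)=\varepsilon^{j-1}\big((\gamma_{j,i}-\gamma_{j,i_j})s_j+2(i_j-i)\big).$$
This has the sign of $i_j-i$, because $|s_j|\le1/2$. The statements on $Z_i$, $A_i$ and $C_i$ are immediate. Also $B_i(s)-u=2\varepsilon^{d-1}(-t-a-i)$, and $-t$ is a non-integer with integer part $q+\lfloor\ell/\Delta\rfloor$. This proves the two lists. In particular, the uncovered points among the $A_i,B_i,C_i$ have total weight $\Delta(q-1)+\varphi(\ell)$, whatever $a$ is.

A subgradient of $F_r$ at $(s,b)$ is obtained by adding up the gradients of the terms, with the following factors. Uncovered points have their full weight. The boundary point $g_{j,i_j}$ has a factor $\lambda_j\in[0,1]$, and $A_a$ has a factor $\lambda_d\in[0,\Delta]$.

The $b$-component vanishes if the lower and upper weights agree, that is, if
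$$\Delta(q-1)+i_1+\lambda_1=\sum_{j=2}^{d-1}(i_j+\lambda_j)+\Delta(q-1)+\varphi(\ell)+\lambda_d.$$
By (4), this means
$$\lambda_d=\kappa+\lambda_1-\sum_{j=2}^{d-1}\lambda_j.\tag{5}$$
After division by $\varepsilon^{j-1}$, the $s_j$-component vanishes if
$$\sum_{i<i_j}\gamma_{j,i}+\lambda_j\gamma_{j,i_j}+\varepsilon K\Phi_j=0\qquad(1\le j<d).\tag{6}$$
Here $\Phi_j=i_{j+1}+\lambda_{j+1}$ for $j<d-1$, and $\Phi_{d-1}=\lambda_d+\Delta(2a-1-q-\lfloor\ell/\Delta\rfloor)$.

For $\varepsilon=0$ the linear system (5), (6) is triangular and nonsingular. If $i_j$ is odd, (6) reads $2^{-j}-\lambda_j=0$. The only index that can be even is $i_1$, and then (6) reads $-\frac12+\lambda_1=0$. So the solution is
$$\lambda_j=2^{-j}\quad(j<d),\qquad\lambda_d=\kappa+2^{-(d-1)}.$$
All these values lie in the interiors of their ranges.

For small $\varepsilon>0$ the system stays nonsingular and its solution stays in the interior. This holds for all of the finitely many targets at once. Nonsingularity means that the gradients of the $d$ boundary terms are linearly independent. Hence $0$ is an interior point of the subdifferential, and $(s,b)$ is the unique minimizer. □

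We may add any further points whose coordinates are fixed before $R$ is chosen. For large $R$ they lie in the interior of every target strip, so Lemma 5 remains true.

**Theorem 6** (Lower bound). *Fix $d\ge2$ and a norm or the vertical distance. For every $\Delta\ge1$ and all large $m$ there are $m$ points in general position, with weights in $[1,\Delta]$, that have the following property. However an optimal hyperplane is chosen for each radius, $\Omega(m^d\min\{\Delta,m\})$ different covered sets occur.*

*Proof.* Take $q=\Theta(m)$, replace $\Delta$ by $\min\{\lfloor\Delta\rfloor,q\}$, and pad the instance to $m$ points as just described. For $\delta>0$ choose points $(x_i^\delta,y_i^\delta)$ in general position that converge to $(x_i,y_i)$ as $\delta\to0$. The final instance consists of the points $(x_i^\delta,\delta y_i^\delta)$ for a small $\delta$.

Put $h(s)=k^\circ(-s,1)$. For a target with radius $r$, consider the radius $\delta r/h(0)$. The objective value of the hyperplane $y=\delta(s^Tx+b)$, multiplied by $h(0)/\delta$, is
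$$\sum_iw_i\Big[\frac{h(0)}{h(\delta s)}\,|y_i^\delta-s^Tx_i^\delta-b|-r\Big]^+.\tag{7}$$
As $\delta\to0$, this converges to $F_r(s,b)$ uniformly on bounded sets.

Next we show that optimal hyperplanes have this form with bounded $(s,b)$. The hyperplane $y=0$ costs $O(\delta)$, so all points are within $O(\delta)$ of an optimal hyperplane. Write it as $\xi^Tx+\eta y=c$, with $(\xi,\eta)$ a Euclidean unit vector. Then $\xi^Tx_i^\delta-c=O(\delta)$ for all $i$. The vectors $(x_i,1)$ span $\mathbb R^d$, by the linear independence in the proof of Lemma 5. Hence $\xi$ and $c$ are $O(\delta)$, as required.

Every limit of optimal pairs $(s,b)$ therefore minimizes $F_r$, and so is the target. For small $\delta$, the covered set of any optimal hyperplane thus agrees with that of the target, except possibly at the $d$ boundary points.

Such a covered set determines $\ell$, and it leaves at most two possibilities for each of $i_1,\dots,i_{d-1},a$. These numbers determine $\kappa$ by (4). So one covered set arises from at most $2^d$ targets, and at least $2^{-d}q^d\Delta$ sets occur. □

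Combining the three theorems answers our question.

**Corollary 7** (Number of solutions). *For each norm and for the vertical distance, the maximum number of optimal covered sets of $m$ points is*

1. *$\Theta(m^2\min\{\Delta,m\})$ in the plane with weights in $[1,\Delta]$,*
2. *$\Theta(m^{d+1})$ in $\mathbb R^d$ with arbitrary weights,*
3. *$\Omega(m^d)$ and $O(m^{d+1-\varepsilon_d})$, for some $\varepsilon_d>0$, in $\mathbb R^d$ with equal weights and general position.*

For $d=3$ and $d=4$, the upper bound in the third case is $O(m^{d-1}H_2(2m))=O(m^{d+1/3})$. Gu [Gu26] has announced the bound $N^{1+o(1)}$ for halving lines, as reported in [HL26]. Since every level becomes a middle level after adding at most $N$ lines, this gives $H_2(N)\le N^{1+o(1)}$. Granting that preprint, the answer in these two dimensions is $m^{d+o(1)}$. Nothing else in this paper depends on it.

Corollary 7 also holds for linear support vector regression, where a penalty $\mu\|s\|_2^2$ with fixed $\mu\ge0$ is added to $F_r$. Lemma 1 is unaffected because the penalty does not involve the intercept. In (7) the penalty adds $\mu\delta\|s\|_2^2$, which vanishes in the limit.

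## 4 Solving the problem for all radii

From now on $d=2$ and the points are not collinear. A *stage* is an interval of radii on whose interior an optimal line can be chosen continuously and with a constant covered set.

### 4.1 Sweeping

We work on a real RAM that can solve equations of constant degree, and we use the following known results.

- For $0<r<r_{\max}$, some optimal line has two distinct demand points at distance exactly $r$ [BSS13, Theorem 3].
- The lower envelope of $N$ continuous functions on intervals, any two of which cross at most twice, has $O(N2^{\alpha(N)})$ pieces [SA95].
- Such an envelope can be computed in $O(N\alpha(N)\log N)$ time, and in $O(N\log N)$ time for segments [Her89].

**Theorem 8** (All radii). *Let $M=\min\{mW,m^3\}$. A subdivision of $(0,r_{\max})$ into stages, with a formula for an optimal line on each, can be computed*

1. *with $O(M2^{\alpha(m)})$ stages in $O(M\alpha(m)\log m)$ time for the Euclidean norm,*
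2. *with $O(M)$ stages in $O(M\log m)$ time for the vertical distance or a fixed block norm.*

*Proof.* Normalize $k^\circ(n)=1$. For a life of a frame $(I^+,p,p',I^-)$ and a normal $n$ in its arc, take the strip whose boundaries pass through $p$ and $p'$. Its radius and objective value are
$$r=\tfrac12\,n^T(p-p'),\qquad f=n^T\Big(\sum_{i\in I^+}w_i(p_i-p)+\sum_{i\in I^-}w_i(p'-p_i)\Big).\tag{8}$$
So the life traces a linear image of an arc of the dual unit circle in the $(r,f)$-plane.

For an anchor $(n,G,j)$, keep the upper boundary at $G$ and move the lower boundary from the point at position $j$ to the next point, or to infinity if there is none. The value is affine in $r$, so we obtain a segment or a ray. In the interior of each of these curves the covered set is constant.

Every point of these $O(M)$ curves with $r>0$ gives the value of an actual line for that radius. By the incidence theorem quoted above and Lemmas 1 and 2, an optimal line is among them for every $r<r_{\max}$. Hence $z$ is their lower envelope on $(0,r_{\max})$, and $r_{\max}$ is the first zero of the envelope. Since $z$ is continuous, parts on which $r$ is constant may be discarded. Ties between overlapping curves are broken by index.

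To construct the curves, sort the directions of all pairs and run through the circular sequence. Maintain the prefix sums of $w_i$ and of $w_ip_i$. A transposition changes only one prefix. The frames that it affects, and the anchors of a block of tied points, are found by binary search followed by a scan. The coefficients of each curve then take constant time. With the current frames kept in a search tree, the total time is $O(M\log m)$.

For the Euclidean norm, each curve (8) lies on an ellipse centered at the origin or on a line. Split it into $O(1)$ graphs over $r$. Two different such ellipses meet in at most two antipodal pairs of points, and so at most twice in the half-plane $r>0$. A line meets an ellipse at most twice. The results on envelopes now give the first claim.

For the vertical distance, all curves consist of $O(1)$ segments or rays. Also $z$ is convex, since $F_r(s,b)$ is jointly convex in $(s,b,r)$. A segment on or above the graph of a convex function touches it along an interval. So the envelope has $O(M)$ pieces.

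For a block norm, $k^\circ(n)=\max_e|n^Te|$, where $e$ runs over the fundamental directions. As in [BSS13, Section 4.3], $z$ is then the minimum of $O(1)$ value functions of vertical-distance problems. A line attaining this minimum at a positive value has $k^\circ(n)=|n^Te|$, so it covers the same points in both problems. Between consecutive endpoints of the stages of these problems all value functions are affine. This gives $O(M)$ stages. □

For a bounded ratio of weights, all radii together thus cost at most a factor $\alpha(m)$ more than the sweep of [BSS13] for one radius. An optimal line for any given $r$ can afterwards be found in $O(\log m)$ time. By Theorem 6, no method can list the stages in less than $\Omega(m^2\min\{\Delta,m\})$ time in the worst case.

### 4.2 Jumps of the optimal line

The algorithm compares all directions at once. The next theorem shows why following the optimum by local moves does not suffice for the Euclidean norm.

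**Theorem 9** (Right-angle jumps). *Let $\theta>0$, $\Delta\ge1$, and let $m$ be large. In the Euclidean plane there is an instance with at most $m$ points and weights in $[1,\Delta]$, together with radii $r_1<\dots<r_N$, where $N=\Omega(m^2\min\{\Delta,m\})$, with the following property. Every optimal line for $r_i$ makes an angle less than $\theta$ with the $x$-axis if $i$ is odd, and with the $y$-axis if $i$ is even.*

*Proof.* Use the instance of Lemma 5 with $d=2$ and $q=\Theta(m)$. Losing a constant factor, we may assume that $\Delta$ is an integer with $\Delta=1$ or $4\le\Delta\le q$. We first make the vertical objective oscillate, and then let two perpendicular copies of the instance compete.

*Ordering the targets.* A target has radius $R-i_1+(\pm s+\varepsilon t)/2$, where $s=(t+2a)/K$ and the sign depends only on $i_1$. For small $\varepsilon$, the targets with a given $i_1$ are therefore consecutive in the order of the radii. Among themselves they are ordered by $t+2a$, increasingly or decreasingly.

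For fixed $i_1$, the admissible $\ell$ are those with $0\le i_1-\varphi(\ell)<\Delta$. They are consecutive integers. They all have the same value of $\lfloor\ell/\Delta\rfloor$, because $\varphi$ jumps by $\Delta+1$ when this value changes. So $t$ varies by less than $1$, and these targets are ordered first by $a$ and then by $\ell$.

If $\Delta\ge4$, let $X_1,X_2,\dots$ be the points $C_i$. There are $q\Delta$ admissible pairs $(i_1,\ell)$ and at most $3q$ values of $i_1$. So along the targets, the parity of $\ell$ changes at least $q(q\Delta-3q)\ge q^2\Delta/4$ times.

If $\Delta=1$, let $X_1,X_2,\dots$ be the points $B_i$. The number $q+\ell-a$ of uncovered $B_i$ changes parity at least $q(q-1)$ times.

In both cases the $X_i$ have unit weight, and none lies on the boundary of a target strip. The uncovered ones are $X_1,\dots,X_\sigma$ for some $\sigma\ge1$, and the parity of $\sigma$ changes $\Omega(q^2\Delta)$ times.

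*An oscillating perturbation.* Translate the instance horizontally so that all $x_i\ge1$. For each point add the point $(-x_i,i)$ with the same weight, and then choose $R$ so large that the new points lie in the interior of all target strips. Call the result $P$. Its weighted $x$-coordinates are symmetric about $0$.

Obtain $P'$ from $P$ by raising $X_1$ by $-\eta$ and $X_i$ by $2(-1)^i\eta$ for $i\ge2$, where $\eta>0$ is small. Near a target, this adds the constant $(-1)^\sigma\eta$ to $F_r$. By convexity, the optimal vertical-distance values at a target radius satisfy
$$z_{P'}(r)=z_P(r)+(-1)^\sigma\eta.\tag{9}$$

*Two copies.* For small $\delta>0$, take the points $(x,\delta y)$ for $(x,y)\in P'$ and the points $(\delta y,x)$ for $(x,y)\in P$. Use the radius $\delta r$. Put $E=\sum_Pw_i|x_i|$.

In the limit $\delta=0$, the line with unit normal $n$ and offset $c$ costs
$$\sum_Pw_i|n_1x_i-c|+\sum_Pw_i|n_2x_i-c|\ \ge\ (|n_1|+|n_2|)E\ \ge\ E,$$
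by the symmetry of the $x_i$. Equality throughout holds only for the two coordinate axes. So for small $\delta$, every optimal line is close to one of the axes.

Consider lines $y=sx+b$ with $(s,b)$ in a small fixed neighborhood of $0$. The second copy is entirely uncovered, with equal weight on both sides of the line. Its cost is therefore
$$\frac{E-\delta s\sum_Pw_iy_i\operatorname{sgn}x_i}{\sqrt{1+s^2}}-\delta r\,w(P)=E-\delta r\,w(P)+O(s^2+\delta|s|).$$
The first copy costs at least $\rho(|s|+|b|)-O(\delta)$ for some constant $\rho>0$. The $x$-axis itself costs $E+O(\delta)$ in total. Hence the best line in this neighborhood has $|s|+|b|=O(\delta)$. For such lines, the cost of the first copy is $\delta$ times the vertical objective of $P'$ at $(s/\delta,b/\delta)$, up to $O(\delta^2)$. So the best value near the $x$-axis is
$$E-\delta r\,w(P)+\delta z_{P'}(r)+O(\delta^2).$$
Near the $y$-axis we get the same expression with $z_P$ in place of $z_{P'}$.

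By (9), for small $\delta$ all optimal lines are near the $x$-axis when $\sigma$ is odd, and near the $y$-axis when $\sigma$ is even. An alternating subsequence of the target radii, multiplied by $\delta$, proves the theorem. □

By Theorem 8, an optimal line can always be chosen with $O(m^2\min\{\Delta,m\}2^{\alpha(m)})$ discontinuities, so Theorem 9 is nearly tight. For general norms there is no bound on the number of stages. This is why Section 3 counts distinct covered sets rather than changes.

**Lemma 10** (Infinitely many changes). *There is a smooth norm for which the optimal covered set of the four points $(\pm1,0),(0,\pm1)$, with unit weights, changes infinitely often.*

*Proof.* Let $\chi$ be a $C^\infty$ function that is supported in $[0.1,0.2]$, has small $C^2$-norm, and changes sign infinitely often. Let the dual unit circle be symmetric about both axes and given in the first quadrant by
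$$n_2=\psi(n_1)=\sqrt{1-n_1^2}+\chi(n_1).$$
This curve is smooth and strictly convex, so it defines a smooth norm.

Let $r\in[0.1,0.2]$. By symmetry it suffices to consider normals in the first quadrant, and the offset $c=0$ is optimal for each of them. The resulting cost is $2[n_1-r]^++2[\psi(n_1)-r]^+$. As a function of $n_1$, it is strictly decreasing up to $r$, strictly concave from $r$ to $\sqrt{1-r^2}$, and strictly increasing afterwards. Its values at these two points differ by $2\chi(r)$.

If $\chi(r)<0$, an optimal line therefore has $n_1=r$. This forces $c=0$, and exactly $(\pm1,0)$ are covered. If $\chi(r)>0$, exactly $(0,\pm1)$ are covered, by the same argument. □

## 5 Conclusion

Between the median line and the center line lie $\Theta(m^2\min\{\Delta,m\})$ different optimal coverage patterns in the worst case, whatever the norm. The upper bound needs only the pseudo-halving property. The lower bound shows that optimality in the slope gives no further saving. For the Euclidean norm, block norms and the vertical distance, all radii can be handled in time close to this bound.

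Two gaps remain. For equal weights and $d\ge3$, we do not know whether the number of optimal covered sets is $O(m^d)$. In the Euclidean plane, we do not know whether the factor $2^{\alpha(m)}$ in the number of stages can be removed.
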